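# Small weights and small random networks: an elementary proof of Bartlett's margin bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett showed that the misclassification probability of a sigmoid network is controlled by its margin error and the magnitudes of its weights, however many units it has. His proof uses the fat-shattering dimension, and the standard later proof uses Rademacher averages. This paper gives a proof by counting. If each unit keeps only a few randomly chosen incoming connections, the result is one of a fixed finite list of small networks, and at every input it is close in mean square to the original. A majority vote over logarithmically many copies then reduces the theorem to Hoeffding's inequality and a union bound. For Lipschitz networks of any depth, no symmetrization, contraction inequality or concentration inequality for suprema is needed. For two-layer networks with unrestricted input weights, we add a count of halfspaces and one symmetrization, both proved here. In each case Bartlett's bound is recovered with one logarithmic factor removed.

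**Index Terms** — neural networks, margin bounds, sample complexity, random approximation.

## 1 Introduction

A network with many more weights than training examples can still classify new examples accurately. The main theorem of Bartlett [4, Theorem 28] gives a reason. Suppose that a network classifies most of $m$ training examples in $\mathbb R^n$ correctly with margin $\gamma$. Then its misclassification probability exceeds the proportion of exceptions by at most about $\sqrt{d/m}$, where $d$ does not involve the number of units. The theorem has two parts.

- For two-layer networks with a bounded monotone transfer function and output weights of $\ell_1$ norm at most $A$, one can take $d\approx A^2n/\gamma^2$.
- For networks of depth $\ell$ with a bounded $L$-Lipschitz transfer function, inputs in $[-B,B]^n$, and weights of $\ell_1$ norm at most $A$ at every unit, one can take $d\approx B^2(AL)^{\ell(\ell+1)}\gamma^{-2\ell}\log n$.

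Theorem 7 below is the precise statement.

The original proof passes from $\ell_2$ covering numbers to the fat-shattering dimension, returns to $\ell_\infty$ covering numbers by a theorem of Alon et al. [1], and ends with a permutation argument. The simplest proof of the whole theorem that we know in the literature follows Koltchinskii and Panchenko [12] (see also [5, 9]). It combines a Lipschitz surrogate loss, the bounded differences inequality, symmetrization, a contraction inequality at the loss and at every layer, and a maximal inequality.

The proof given here replaces each network by a *random* small network, and asks only that the mean square error be small at each input. This property passes through a Lipschitz function immediately. It passes through a weighted sum because an average of $k$ independent terms has variance $O(1/k)$. For the Lipschitz networks, the list of small networks is finite and does not depend on the data, so a union bound completes the proof. The only result we quote is Hoeffding's inequality for coin tosses.

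### 1.1 Outline of the paper

Section 2 shows that a small random cover gives a margin bound. Section 3 constructs such covers for networks. Each section credits the earlier work that it draws on. Section 4 deduces Bartlett's theorem and compares the statements and the proofs. Section 5 notes what the method leaves open.

## 2 Bounds on Misclassification Probability

Let $P$ be a distribution on $X\times\{-1,1\}$. Let $z=(z_1,\dots,z_m)$ consist of $m\ge2$ independent draws from $P$, and let $P_z$ be its empirical distribution. For $h:X\to\mathbb R$, write

$$\mathrm{er}_P(h)=P\{\mathrm{sgn}(h(x))\ne y\},\qquad \hat{\mathrm{er}}{}^\gamma_z(h)=P_z\{yh(x)<\gamma\},$$

where $\mathrm{sgn}(0)=1$. Throughout, $0<\gamma\le1$ and $0<\delta<1/2$. As in [4], measurability is assumed. For a real random variable $\xi$, put $\|\xi\|=(\mathbb E\xi^2)^{1/2}$.

**Definition 1** *A set $G$ of real functions on $X$ is a random $\epsilon$-cover of a class $H$ if, for each $h\in H$, there is a random element $g$ of $G$ with*

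$$\|g(x)-h(x)\|\le\epsilon\quad\text{for every }x\in X.$$

*Let $D(H,\epsilon)$ be the least value of $\log_2|G|$ over such covers.*

The expectation here is over $g$ alone, with $x$ fixed. No single realization of $g$ needs to be accurate at all inputs.

**Theorem 2** *Let $G$ be a random $\gamma/8$-cover of $H$, and let $r=\lceil\log_2m\rceil$. Suppose that*

*(a) $|G|\le2^d$, or, more generally,*

*(b) $G$ has at most $2^d$ distinct restrictions to any $2m$ points.*

*Then, with probability at least $1-\delta$, all $h\in H$ satisfy*

$$\mathrm{er}_P(h)\le\hat{\mathrm{er}}{}^\gamma_z(h)+\frac2m+\sqrt{\frac2m\bigl(rd+\ln(1/\delta)\bigr)}.$$

Proving a margin bound by averaging over random approximations is the method of Schapire, Freund, Bartlett and Lee [16]. General formulations appear in Grønlund et al. [10] and Biggs and Guedj [6]. The majority vote below is the familiar median trick, which Daniely and Granot [8] use in a closely related setting.

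For $g_1,\dots,g_r\in G$, define

$$C(g_1,\dots,g_r)=\{(x,y):\ yg_j(x)<\gamma/2\text{ for at least }r/2\text{ indices }j\}.$$

Let $\mathcal C$ be the family of these sets, and put $\Delta=\sup_{C\in\mathcal C}\,(P(C)-P_z(C))$.

**Lemma 3** *For every sample $z$ and every $h\in H$,*

$$\mathrm{er}_P(h)\le\hat{\mathrm{er}}{}^\gamma_z(h)+\Delta+2/m.$$

**Proof:** Let $g_1,\dots,g_r$ be independent copies of the random approximation to $h$, and let $C=C(g_1,\dots,g_r)$. Fix $(x,y)$, and call $j$ *bad* if $|g_j(x)-h(x)|\ge\gamma/2$. By Markov's inequality, each index is bad with probability at most $1/16$. A union bound over sets of indices shows that at least $r/2$ are bad with probability at most $2^r16^{-r/2}\le1/m$.

If fewer than $r/2$ are bad, then $yh(x)\le0$ forces $(x,y)\in C$, and $yh(x)\ge\gamma$ forces $(x,y)\notin C$. Hence

$$\mathbf 1\{yh(x)\le0\}-\frac1m\ \le\ \Pr\bigl((x,y)\in C\bigr)\ \le\ \mathbf 1\{yh(x)<\gamma\}+\frac1m .$$

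Integrating the left inequality against $P$ and the right against $P_z$ gives

$$\mathrm{er}_P(h)\le\mathbb E\,P(C)+1/m,\qquad \mathbb E\,P_z(C)\le\hat{\mathrm{er}}{}^\gamma_z(h)+1/m, \tag{1}$$

where the expectations are over $C$. Finally, $P(C)\le P_z(C)+\Delta$ for every realization of $C$. □

**Proof:** (of Theorem 2) By Lemma 3, it is enough to show, for $t>0$, that

$$\Pr(\Delta\ge t)\le2^{rd}e^{-mt^2/2}. \tag{2}$$

(a) Hoeffding's inequality [11] states that $\Pr(P(C)-P_z(C)\ge t)\le e^{-2mt^2}$ for each fixed set $C$. Since $|\mathcal C|\le2^{rd}$, a union bound gives (2).

(b) This case is needed only for networks with unrestricted input weights. The argument is a form of that of Vapnik and Chervonenkis [17]. Take an independent second sample $z'$ and independent uniform signs $\beta_i$, and put $a_i(C)=\mathbf 1_C(z_i')-\mathbf 1_C(z_i)$. Then

$$\mathbb E\,e^{tm\Delta}\le\mathbb E\sup_Ce^{t\sum_ia_i(C)}=\mathbb E\sup_Ce^{t\sum_i\beta_ia_i(C)}\le2^{rd}(\cosh t)^m\le2^{rd}e^{mt^2/2}.$$

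The first step is Jensen's inequality. The second holds because exchanging $z_i$ and $z_i'$ preserves the distribution. For the third, fix $z,z'$ and bound the supremum by a sum over the at most $2^{rd}$ distinct vectors $a(C)\in\{-1,0,1\}^m$. Markov's inequality now gives (2). □

## 3 Bounds on the Size of Random Covers

### 3.1 Weighted sums

For a nonempty class $F$, let $\mathrm{aco}(F)$ be the set of finite sums $\sum_iw_if_i$ with $f_i\in F$ and $\sum_i|w_i|\le1$. Each such sum is the mean of a random element $\phi$ of $F\cup-F$: choose $\mathrm{sgn}(w_i)f_i$ with probability $|w_i|$, and divide any remaining probability equally between $f_1$ and $-f_1$.

If $\phi_1,\dots,\phi_k$ are independent copies of any random function $\phi$ with $|\phi|\le M$, then additivity of variance gives

$$\Bigl\|\frac1k\sum_{j=1}^k\phi_j(x)-\mathbb E\phi(x)\Bigr\|\le\frac M{\sqrt k}\qquad\text{for every }x. \tag{3}$$

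This is Maurey's sampling argument [15]. In [13] and [4] it is used to select one realization that is accurate on average over a given sample. Here we keep the randomness.

**Lemma 4** *If the functions in $F$ take values in $[-M,M]$, then for every $\eta>0$,*

$$D(\mathrm{aco}(F),2\eta)\le\frac{2M^2}{\eta^2}\bigl(D(F,\eta)+1\bigr).$$

**Proof:** If $\eta>M$, the zero function alone is a cover. Otherwise, let $k=\lceil M^2/\eta^2\rceil\le2M^2/\eta^2$, and let $G$ be a smallest random $\eta$-cover of $F$. Write $h\in\mathrm{aco}(F)$ as $\mathbb E\phi$, and draw $\phi_1,\dots,\phi_k$ as above. Given $\phi_j$, draw its random $\eta$-approximation $g_j\in G\cup-G$. By the triangle inequality and (3),

$$\Bigl\|\frac1k\sum_jg_j(x)-h(x)\Bigr\|\le\frac1k\sum_j\|g_j(x)-\phi_j(x)\|+\frac M{\sqrt k}\le2\eta .$$

There are at most $(2|G|)^k$ possible averages. □

### 3.2 Neural networks

Let $X=[-B,B]^n$, and let $\sigma:\mathbb R\to[-1,1]$ be $L$-Lipschitz, with $L>0$. Let $H_0$ consist of the $n$ coordinate functions. For $\ell\ge1$, set

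$$H_\ell=\{\sigma\circ(Af):\ f\in\mathrm{aco}(H_0\cup\dots\cup H_{\ell-1})\}. \tag{4}$$

These are the classes of [4]. Their width is unrestricted, connections may skip layers, and $\sigma(0)$ is arbitrary.

**Theorem 5** *Suppose that $AL\ge1$, and put $b=4AL$. If $\ell\ge1$ and $0<\epsilon\le\min(1,Bb^\ell)$, then*

$$D(H_\ell,\epsilon)\le6^\ell\,T_\ell(\epsilon),\qquad\text{where}\quad T_\ell(\epsilon)=\frac{B^2b^{\ell(\ell+1)}}{\epsilon^{2\ell}}\log_2(2n).$$

The induction parallels the one for empirical covering numbers in [4, Lemma 26]. The closest notion to Definition 1 is the approximate description length of Daniely and Granot [8]. Their estimators must be unbiased, and applying $\sigma$ destroys that property, so they need a separate construction for the transfer function. Allowing bias removes this difficulty. Related sampling arguments are used for two-level votes in [14] and for ReLU networks in [3].

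**Proof:** Put $\eta=\epsilon/b$. Since $H_1\subseteq H_2\subseteq\cdots$, each $h\in H_\ell$ has the form $\sigma(Au+Av)$ with $u\in\mathrm{aco}(H_0)$ and $v\in\mathrm{aco}(H_{\ell-1})$. The term $v$ is omitted when $\ell=1$. Replacing $u$ and $v$ by random $2\eta$-approximations changes $h(x)$ by at most $4AL\eta=\epsilon$ in the norm $\|\cdot\|$.

The class $H_0$ covers itself, so $D(H_0,\eta)+1\le\log_2(2n)$. Lemma 4 therefore gives $D(H_1,\epsilon)\le2T_1(\epsilon)$ and, for $\ell\ge2$,

$$D(H_\ell,\epsilon)\le\frac2{\eta^2}\Bigl(B^2\log_2(2n)+D(H_{\ell-1},\eta)+1\Bigr).$$

We have $\eta\le\min(1,Bb^{\ell-1})$, so by induction the middle term is at most $6^{\ell-1}T_{\ell-1}(\eta)$. The first term is at most $T_{\ell-1}(\eta)$, because $\eta\le1\le b$. So is the last, because $T_{\ell-1}(\eta)\ge(Bb^{\ell-1}/\eta)^2\ge1$. Thus

$$D(H_\ell,\epsilon)\le6^\ell\eta^{-2}T_{\ell-1}(\eta)=6^\ell T_\ell(\epsilon).\qquad□$$

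Now let $X=\mathbb R^n$, let $\sigma:\mathbb R\to[-1,1]$ be any non-decreasing function, and set

$$H=A\cdot\mathrm{aco}\{x\mapsto\sigma(w\cdot x+w_0):\ w\in\mathbb R^n,\ w_0\in\mathbb R\}. \tag{5}$$

A random threshold turns these networks into votes over halfspaces. After that step, the treatment of this class is essentially that of [16].

**Lemma 6** *Let $\epsilon>0$ and $k=\lceil A^2/\epsilon^2\rceil$. The class (5) has a random $\epsilon$-cover with at most $(q+1)^{(n+1)k}$ restrictions to any $q$ points.*

**Proof:** Let $S$ be the class of $\{-1,1\}$-valued functions whose positive set is an open or closed halfspace, $\emptyset$ or $\mathbb R^n$. Note that $S=-S$. For $\tau$ uniform on $[-1,1]$,

$$\sigma(w\cdot x+w_0)=\mathbb E\,\mathrm{sgn}\bigl(\sigma(w\cdot x+w_0)-\tau\bigr).$$

The function inside the expectation lies in $S$, since $\sigma$ is monotone. So each $h\in H$ is the mean of a random element of $A\cdot S$. By (3), the averages of $k$ elements of $A\cdot S$ form a random $\epsilon$-cover.

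It remains to show that $S$ has at most $(q+1)^{n+1}$ restrictions to points $x_1,\dots,x_q$, a classical count (see [7]). By perturbing $w_0$, each restriction can be written as $\mathrm{sgn}(w\cdot x_i+w_0)$ with no argument zero. It is therefore determined by a region cut out of the parameter space $\mathbb R^{n+1}$ by $q$ hyperplanes. Let $R(q,p)$ be the largest number of regions cut out of $\mathbb R^p$ by at most $q$ hyperplanes. The last hyperplane adds one region for each piece into which the others divide it, so

$$R(q,p)\le R(q-1,p)+R(q-1,p-1).$$

With $R(0,p)=R(q,0)=1$, induction gives $R(q,p)\le(q+1)^p$. □

## 4 Discussion

We can now prove Bartlett's theorem.

**Theorem 7** *Let $A\ge1$, $0<\gamma\le1$ and $0<\delta<1/2$. Let $z$ consist of $m$ independent draws from any distribution $P$ on $X\times\{-1,1\}$.*

1. *For the class $H$ in (5), with probability at least $1-\delta$, all $h\in H$ satisfy*

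$$\mathrm{er}_P(h)<\hat{\mathrm{er}}{}^\gamma_z(h)+\sqrt{\frac cm\left(\frac{A^2n}{\gamma^2}\log^2m+\log\frac1\delta\right)},$$

*where $c$ is an absolute constant.*

2. *For the class $H_\ell$ in (4), with $\ell\ge1$ and $AL\ge1$, with probability at least $1-\delta$, all $h\in H_\ell$ satisfy*

$$\mathrm{er}_P(h)<\hat{\mathrm{er}}{}^\gamma_z(h)+\sqrt{\frac cm\left(\frac{B^2(AL)^{\ell(\ell+1)}}{\gamma^{2\ell}}\log(2n)\log m+\log\frac1\delta\right)},$$

*where $c$ depends only on $\ell$. For $AL<1$, the same holds with $(AL)^2$ in place of $(AL)^{\ell(\ell+1)}$.*

**Proof:** Since $\delta<1/2$, a large enough $c$ makes the case $m=1$ trivial and absorbs the term $2/m$ of Theorem 2.

Part 1 follows from Theorem 2(b) and Lemma 6, with $\epsilon=\gamma/8$ and $q=2m$. Part 2 follows from Theorem 2(a) and Theorem 5, with $\epsilon=\gamma/8$, provided that $AL\ge1$ and $\gamma/8\le B(4AL)^\ell$. Two boundary cases remain.

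Suppose that $AL\ge1$ and $\gamma/8>B(4AL)^\ell$. Induction on $\ell$ gives $|h(x)-h(0)|\le B(AL)^\ell<\gamma/8$. Hence the set $\{(x,y):yh(0)<\gamma/2\}$ contains $\{yh(x)\le0\}$ and is contained in $\{yh(x)<\gamma\}$. Membership in it depends only on $y$, so there are at most four such sets. By Hoeffding's inequality, with probability at least $1-\delta$, all $h$ have $\mathrm{er}_P(h)\le\hat{\mathrm{er}}{}^\gamma_z(h)+\sqrt{\ln(4/\delta)/(2m)}$. This suffices.

Suppose that $a=AL<1$. Replace $\sigma(t)$ by $\sigma(t/a)$, multiply the inputs by $a$, and multiply every weight leaving a hidden unit by $a$. The outputs are unchanged. The new network has parameters $A$, $L'=1/A$ and $B'=aB$, so the case $AL'=1$ applies. □

**Relation to the original statement.** Theorem 28 of [4] has an additional factor $\log(A/\gamma)$ in part 1, and has $\log n\log^2m$ in place of $\log(2n)\log m$ in part 2. Theorem 7 implies it under the conventions implicit there: $\log(A/\gamma)$ and $\log n$ are read as bounded below by a positive constant, and $AL\ge1$ when $\ell\ge2$.

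Some such conventions are necessary. Take $A=\gamma=1$, and let $P$ be uniform on $N\gg m^2$ points, with labels given by fair coins. Every classifier then has error $1/2$. Each of the following classes realizes all labellings of the $N$ points with margin $1$, and so with high probability contains a function with zero margin error.

- In part 1, take $\sigma=\mathrm{sgn}$ and the standard basis of $\mathbb R^N$. Here $\log(A/\gamma)=0$.
- In part 2 with $n=B=1$, take $N$ points and $2^N$ weights in $(0,1]$ with all products distinct, and let a piecewise linear $\sigma$ interpolate the required signs. Here $\log n=0$.
- In part 2 with $\ell\ge2$, let $\sigma(t)$ be $Lt$ clipped to $[-1,1]$, let $B=1/L$, and let the $n=2^N$ coordinates list all patterns in $\{-B,B\}^N$. Here $B^2(AL)^{\ell(\ell+1)}\to0$ as $L\to0$.

In each case the complexity term, read literally, vanishes or tends to zero, and the bound fails for large $m$. Theorem 7 gives valid bounds in these ranges too.

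**Relation to the Rademacher proof.** For part 2, the steps correspond as follows.

| Step | Rademacher proof [5, 9, 12] | This paper |
|---|---|---|
| Margin | surrogate loss and contraction inequality | majority vote |
| Transfer function | contraction inequality at each layer | the Lipschitz condition itself |
| Weighted sum | convexity | variance of an average |
| Uniformity and confidence | symmetrization, maximal inequality, bounded differences inequality | Hoeffding's inequality and a union bound |

The contraction and bounded differences inequalities are statements about suprema of random processes, and each has its own inductive proof. Neither part of Theorem 7 uses them. In part 2, the only thing required of the sample is that it estimate the probabilities of finitely many sets, fixed in advance.

Randomness in the cover is what keeps this family small. On $[-1,1]^n$, the uniform distance between the functions $w\cdot x$ and $w'\cdot x$ is $\sum_i|w_i-w_i'|$. Comparing volumes, a deterministic uniform $1/4$-cover of $\mathrm{aco}(H_0)$ needs at least $2^n$ elements. Lemma 4 gives a random $1/4$-cover of size polynomial in $n$.

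The same argument gives a faster rate when the margin error is small, as in [10]. For a fixed set $C$, we have $\mathbb E\,e^{-\mathbf 1_C(z_i)}\le e^{-P(C)/2}$, and so $\mathbb E\,e^{m(P(C)/2-P_z(C))}\le1$. In the setting of Theorem 2(a), Markov's inequality, a union bound and (1) then show that, with probability at least $1-\delta$, all $h\in H$ satisfy

$$\mathrm{er}_P(h)\le2\,\hat{\mathrm{er}}{}^\gamma_z(h)+\frac{2rd+2\ln(1/\delta)+3}{m}.$$

## 5 Further Work

The proof recovers Bartlett's exponents, but not the better ones that contraction gives. In [12], the factor $(AL)^{\ell(\ell+1)}\gamma^{-2\ell}$ is improved to order $(AL)^{2\ell}\gamma^{-2}$. The loss here arises because the numbers of sampled connections multiply from layer to layer. We do not know whether an equally simple random cover avoids it.

The intermediate results of [4] on the fat-shattering dimension of general classes are bypassed here, not reproved. For sharp uniform convergence bounds in terms of that dimension, see [2].
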